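# Two Attention Layers Are Enough: Optimal Perfect Node Classification by Deep Graph Attention Networks in Contextual Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2025) showed that a multi-layer graph attention network (GAT) classifies all $n$ nodes of a contextual stochastic block model when the degrees have order $\log^2 n$ and the signal-to-noise ratio (SNR) of the features is $\omega(\sqrt{\log n}/\sqrt[3]{n})$. We show that the necessary and sufficient condition is $\mathrm{SNR}=\omega(1/\sqrt n)$, and that this remains true down to the exact-recovery threshold of the graph. When the degrees are $n^{o(1)}$, our network succeeds with probability $\Phi(\sqrt n\,\mathrm{SNR})-o(1)$, which no estimator can improve. It uses the scalar layers and the sign-based attention of Ma et al., with negative intensity in two layers and zero intensity in all others. We also locate the threshold of their design, in which convolutions are followed by one attention layer. That design, like every plain linear graph convolutional network, misses the optimal SNR by more than any power of $\log n$.

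## 1 Introduction

A graph convolution replaces each node feature by the mean over the node's neighbors. Graph attention (Veličković et al., 2018) lets the weights of this mean depend on the features. The contextual stochastic block model (CSBM) of Deshpande et al. (2018) is a standard setting for comparing the two.

For edge probabilities $p=a\log^2n/n$ and $q=b\log^2n/n$, Theorem 4 of Ma et al. (2025) gives a multi-layer GAT that classifies every node when $\mathrm{SNR}=\omega(\sqrt{\log n}/\sqrt[3]n)$. There is an obstacle to reaching the statistical limit $n^{-1/2}$. The feature noise has a constant component of size about $\sigma/\sqrt n$. Convolutions preserve this component while shrinking the class signal at every layer, and a softmax layer has no negative weights with which to subtract it. We therefore ask: **can a network that only takes convex combinations of neighboring features be statistically optimal?**

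It can. An attention layer responds to a small shift of its input through its weights as well as through the values it averages. At one particular intensity, these responses cancel for the constant component but not for the class component.

**Main Contributions**

- We prove that one attention layer with a deterministic intensity shrinks the constant component by a power of $n$, while keeping a constant fraction of the class component (Theorem 1).
- We obtain a GAT with success probability $\Phi(\sqrt n\,\mathrm{SNR})-o(1)$. The result covers logarithmic degrees and allows the structure noise to diverge (Theorem 2 and Corollary 1).
- We give matching lower bounds for the success probability, the graph density and, at bounded structure noise, the depth (Theorem 3).
- We find the threshold of the design of Ma et al. It is $n^{-1/2+\Theta(1/\log\log n)}$ in their regime, with an explicit leading constant (Theorem 4). So attention is provably useful at the weakest feature signals.

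### 1.1 Related Works

Fountoulakis et al. (2023) analyzed one attention layer in the CSBM, and Javaloy et al. (2023) computed attention scores from convolved features. Wu et al. (2023) described the competition between denoising and class mixing under repeated convolution. Our model, our attention function and the idea of convolving before attending are taken from Ma et al. (2025).

The closest guarantees at very low SNR concern *corrected* convolutions, which subtract a global rank-one matrix from the propagation operator. For a fixed ratio $p/q>1$, the results compare as follows.

| Result | Layers | SNR | Degree |
|---|---|---|---|
| Ma et al. (2025) | softmax attention | $\omega(\sqrt{\log n}/\sqrt[3]n)$ | $\Theta(\log^2n)$ |
| Wang et al. (2024) | corrected convolution | $\Omega(\sqrt{\log n/n})$ | $\Omega(\log^3n)$ |
| Chen et al. (2026) | normalized corrected convolution | $\Omega(\sqrt{\log n/n})$ | $\Omega(\log^Bn)$, $B>4$ |
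| This paper | softmax attention | $\omega(1/\sqrt n)$ | down to the exact-recovery threshold |

On dense graphs, the two corrected results tolerate more structure noise than ours. Becchetti et al. (2017) remove the constant component in another way, by subtracting consecutive iterates of an averaging process. Neither subtraction is available to a GAT layer, but the linear response of our attention layer plays a similar role.

The exact-recovery threshold is due to Abbe et al. (2016) and Mossel et al. (2016). Saad and Nosratinia (2018) showed that weak side information does not move it. Our Lemma 2 is a variant of the eigenvector result of Deng et al. (2021), proved by the leave-one-out method of that paper and of Abbe et al. (2020). Splitting a nonlinear function of a Gaussian into a linear part and an uncorrelated remainder goes back to Bussgang (1952). The new ingredient is the cancellation inside a softmax layer, controlled to an accuracy finer than $n^{-1/2}$.

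## 2 Preliminaries and Problem Setup

**Notations.** The graph $G$ has adjacency matrix $A$, neighbor sets $\mathcal N_i$ and degrees $d_i$. The set of nodes within distance $r$ of $i$ is $B_r(i)$. Let $D=\operatorname{diag}(d_i)$ and $P=D^{-1}A$, with zero rows at isolated nodes. Put
$$w_i=\frac{d_i}{\sum_jd_j},\qquad \langle u,v\rangle=\sum_iw_iu_iv_i .$$
We write $\|\cdot\|$ for the corresponding vector and operator norms, and $\|\cdot\|_2$ for the Euclidean ones. The operator $P$ is self-adjoint for $\langle\cdot,\cdot\rangle$.

The standard normal distribution function is $\Phi$, and "w.h.p." means with probability $1-o(1)$. The letters $c,C$ denote positive constants, independent of $n$, that may change from line to line.

### 2.1 Contextual Stochastic Block Model (CSBM)

The labels $y_1,\dots,y_n$ are independent uniform signs. Given the labels, distinct nodes are joined independently, with probability $p$ if their labels agree and $q$ otherwise. The features are $X=\mu y+\sigma g$, where $\mu,\sigma>0$ and $g\sim N(0,I_n)$ is independent of $(A,y)$. All parameters may depend on $n$. Define
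$$\mathrm{SNR}=\frac\mu\sigma,\qquad \mathcal S_{\rm noise}=\frac{p+q}{p-q},\qquad \lambda=\frac1{\mathcal S_{\rm noise}},\qquad d=\frac{n(p+q)}2 .$$

### 2.2 Graph Convolution and Graph Attention Mechanism

The layer with attention intensity $t$ is the map
$$F_t(z)_i=\frac{\sum_{j\in\mathcal N_i}e^{\Psi(z_i,z_j)}z_j}{\sum_{j\in\mathcal N_i}e^{\Psi(z_i,z_j)}},\qquad \Psi(z_i,z_j)=\begin{cases}t,&z_iz_j\ge0,\\-t,&z_iz_j<0.\end{cases}\tag{1}$$
In particular $F_0=P$ is graph convolution. An $L$-layer GAT has deterministic intensities $t_1,\dots,t_L$, which may depend on the model parameters. Its output is
$$X^{\rm out}=\operatorname{sgn}\big(F_{t_L}\circ\dots\circ F_{t_1}(X)\big).$$

**Remark 1.** This is the architecture of Ma et al., with one difference: they use $t\ge0$, and we also allow $t<0$. The attention coefficients are still positive and sum to one. There is no bias, centering, skip connection or revealed label.

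### 2.3 Perfect Node Classification

**Definition 1.** A sequence of networks achieves *perfect node classification* if $\mathbb P(X^{\rm out}=y)\to1$.

## 3 Main Results

**Assumption 1.** For some constant $\varepsilon_0>0$,
$$q<p=O(q),\qquad n(\sqrt p-\sqrt q)^2\ge(2+\varepsilon_0)\log n,\qquad \mathcal S_{\rm noise}\le d^{1/20}.$$

For constants $a>b>0$, the assumption holds when $(p,q)=(a,b)\log^2n/n$. It also holds when $(p,q)=(a,b)\log n/n$ and $\sqrt a-\sqrt b>\sqrt2$.

### 3.1 An Attention Layer That Removes the Constant Component

Let $\lambda_2$ be the second largest eigenvalue of $P$, and let $\varphi$ be its eigenvector, normalized by $\|\varphi\|=1$ and $\langle\varphi,y\rangle\ge0$. W.h.p. $\operatorname{sgn}\varphi=y$ (Lemma 2). After $k$ convolutions, the constant component of the features is still $\langle\mathbf 1,X\rangle$, while the class component has shrunk to $\lambda_2^k\langle\varphi,X\rangle$.

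**Theorem 1.** *Fix $\alpha\in(0,1/5]$. Suppose that Assumption 1 holds, $d=n^{o(1)}$, and $\mathrm{SNR}\le n^{-1/2+\alpha/2}$. Put $k=\lfloor\alpha\log n/\log d\rfloor$ and $\nu=\mu+\sigma/\sqrt n$. There are numbers $t_*\in[-3/2,0)$ and $\kappa\in[c,C]$, depending only on $n,p,q,\alpha$, such that $U=F_{t_*}(P^kX)$ satisfies w.h.p.*
$$|\langle\mathbf 1,U\rangle|\le n^{-\alpha/2+o(1)}\nu,\qquad \langle\varphi,U\rangle=-\lambda_2^k\Big((\kappa+o(1))\langle\varphi,X\rangle+O(n^{-\alpha/3}\nu)\Big).$$

To see why such an intensity should exist, put $\theta=\tanh t$ and take independent Gaussian inputs at large degree. A small common shift of the inputs changes the mean output by $1+\frac2\pi(\theta-\theta^2)$ times that shift. This factor vanishes near $\theta=-0.85$. The proof in Appendix C works with the actual correlated inputs and the exact response.

### 3.2 Perfect Node Classification in Multi-layer GATs

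**Theorem 2.** *Fix $\alpha\in(0,1/5]$. Suppose that Assumption 1 holds, $d=n^{o(1)}$, and $\mathcal S_{\rm noise}\le d^{\alpha/4}$. For every SNR there is a GAT with $(1+3\alpha+o(1))\log n/\log d$ layers such that*
$$\mathbb P(X^{\rm out}=y)\ge\Phi(\sqrt n\,\mathrm{SNR})-o(1).$$
*Its intensities are bounded by a constant, and at most two of them are nonzero.*

For $\alpha=1/5$, the condition on $\mathcal S_{\rm noise}$ is already part of Assumption 1. When $\mathrm{SNR}\le n^{-1/2+\alpha/2}$, the intensities are
$$\underbrace{0,\dots,0}_{k},\ t_*,\ \underbrace{0,\dots,0}_{\ell},\ \tfrac12\log\tfrac q{3p},\ 0,\qquad \ell=\Big\lceil(1+2\alpha)\frac{\log n}{\log d}\Big\rceil .\tag{2}$$
The first attention layer removes the constant component and reverses the class component. The next $\ell$ layers remove the remaining noise, and the last two restore the sign. For larger SNR, convolutions alone suffice.

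**Corollary 1.** *Suppose that Assumption 1 holds and $\mathcal S_{\rm noise}=O(1)$, with no further restriction on $d$. A multi-layer GAT achieving perfect node classification exists if and only if $\mathrm{SNR}=\omega(1/\sqrt n)$.*

### 3.3 Can the Conditions Be Relaxed?

The next theorem follows from standard arguments. It shows in what sense Theorem 2 is tight.

**Theorem 3.**

*(a) Every estimator $\hat y(A,X)$ satisfies $\mathbb P(\hat y=y)\le\Phi(\sqrt n\,\mathrm{SNR})$.*

*(b) Let $(p,q)=(a,b)\log n/n$ with constants $a>b>0$ and $\sqrt a-\sqrt b<\sqrt2$. If $\mathrm{SNR}=o(\sqrt{\log n})$, every estimator satisfies $\mathbb P(\hat y=y)\to0$.*

*(c) Suppose that Assumption 1 holds and $\mathrm{SNR}\le n^{-1/2+o(1)}$. For fixed $\varepsilon>0$, a GAT with at most $(1-\varepsilon)\log n/\log d$ layers succeeds with probability at most $1/2+o(1)$, whatever score functions $\Psi$ it uses.*

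At bounded structure noise, $\alpha$ can be arbitrarily small in Theorem 2. The depth constant in (c) is therefore sharp.

### 3.4 Is Graph Attention Needed?

Call a GAT *convolution-first* if its last intensity is nonnegative and all its other intensities are zero. This class contains the network in the proof of Theorem 4 of Ma et al., and every plain convolutional network $\operatorname{sgn}(P^LX)$.

**Theorem 4.** *Suppose that Assumption 1 holds and $d\le(\log n)^{O(1)}$. Put $\gamma=\log\mathcal S_{\rm noise}/\log d$ and fix $\varepsilon\in(0,1)$.*

*(a) If $\mathrm{SNR}\ge n^{-1/2+(1+\varepsilon)\gamma/(1-2\gamma)}$, a plain convolutional network achieves perfect node classification.*

*(b) If $\mathrm{SNR}\le n^{-1/2+(1-\varepsilon)\gamma/(1+2\gamma)}$, every convolution-first GAT, of any depth, succeeds with probability at most $1/2+o(1)$.*

For $(p,q)=(a,b)\log^2n/n$, the threshold of convolution-first networks is thus
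$$\mathrm{SNR}=\frac1{\sqrt n}\exp\Big((1+o(1))\log\frac{a+b}{a-b}\cdot\frac{\log n}{2\log\log n}\Big).$$
Part (a) already improves the exponent $1/3$ to $1/2-o(1)$ without negative intensities. Part (b) shows that these networks still fail at $\mathrm{SNR}=(\log n)^K/\sqrt n$ for every fixed $K>0$, where the network (2) succeeds.

## 4 Conclusion

Softmax attention on scalar features reaches the statistical limit of perfect node classification at weak feature signal. At polylogarithmic degree, plain convolution does not.

The results are asymptotic and concern the existence of a network. The intensity $t_*$ is defined as the root of an explicit expectation, and we do not show that training finds it. We have not optimized the exponent $1/20$ in Assumption 1. We also leave open whether positive intensities, placed in many layers, can reach $\mathrm{SNR}=\omega(1/\sqrt n)$.

## A Outline of Appendices

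Appendix B states three lemmas about the graph and about convolution. Appendices C, D, E and F prove Theorems 1, 2, 3 and 4, and Corollary 1 is proved in Appendix D. Appendix G proves the three preliminary lemmas.

## B Preliminaries for Proofs

The layers commute with positive scaling, so we take $\sigma=1$ and $\mathrm{SNR}=\mu$. Assumption 1 is in force except in Theorem 3(a,b), and $n$ is large.

The quantity $I=\frac n2(\sqrt p-\sqrt q)^2=d(1-\sqrt{1-\lambda^2})$ lies between $\lambda^2d/2$ and $\lambda^2d$. Hence
$$\lambda^2d\ge I\ge(1+\varepsilon_0/2)\log n,\qquad d^{-1/20}\le\lambda\le1-c .$$
For a sufficiently large constant $C_1$, put
$$\beta=C_1\big(d^{-1/2}+\sqrt{\log n/n}\big)=d^{-1/2+o(1)},\qquad \delta_j=\frac{|d_j-d|+|y_j(Ay)_j-\lambda d|}d .$$
Let $Q$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\{\mathbf 1,\varphi\}^\perp$.

**Lemma 1.** *We have $\langle\mathbf 1,y\rangle=O_{\mathbb P}(n^{-1/2})$. There are constants $c_0,C_0>0$ such that w.h.p.:*

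*(a) $c_0d\le d_i\le C_0d$ and $c\lambda d\le y_i(Ay)_i\le C\lambda d$ for all $i$.*

*(b) $\|\delta\|_2\le\beta\sqrt n$.*

*(c) $|\lambda_2-\lambda|\le\beta$, $\|PQ\|\le\beta$ and $\|\varphi-y\|\le\beta/\lambda$. The same three bounds hold in each graph $G-i$ obtained by deleting one node.*

**Lemma 2.** *W.h.p., $c\le y_i\varphi_i\le C$ for all $i$, and*
$$\max_i\sum_{j\in\mathcal N_i}\big(|\varphi_j-y_j|+\delta_j\big)=o(\lambda d).$$

Let $\Delta$ be the event, determined by $(A,y)$, on which the w.h.p. conclusions of these lemmas hold. On $\Delta$ we have $w_i=\Theta(1/n)$ and $\sum_iw_i|nw_i-1|=o(1)$, so $n\sum_iw_i^2\varphi_i^2=1+o(1)$. Given $(A,y)\in\Delta$, it follows that
$$\sqrt n\,\langle\varphi,X\rangle\sim N\big((1+o(1))\sqrt n\mu,\ 1+o(1)\big).\tag{3}$$
Lemma 1 also gives
$$\langle\mathbf 1,X\rangle=O_{\mathbb P}\big((1+\mu)n^{-1/2}\big).\tag{4}$$

**Lemma 3.** *W.h.p. $\operatorname{sgn}(P^LX)=y$, provided that*
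$$(\lambda-\beta)^L\sqrt n\min(\mu,1)\to\infty\qquad\text{and}\qquad\Big(\frac\beta{\lambda-\beta}\Big)^L\sqrt{n\log n}\to0 .$$

We also use a standard consequence of Mehler's formula (Janson, 1997, Chapter 4). Let $\xi,\xi'$ be jointly Gaussian vectors, each standard, with $\varrho=\|\mathbb E\,\xi\xi'^\top\|_2$. If $f_m,f_m'$ are the degree-$m$ Hermite components of square-integrable functions $f,f'$, then
$$|\mathbb Ef(\xi)f'(\xi')|\le\sum_{m\ge0}\varrho^m\|f_m\|_{L^2}\|f_m'\|_{L^2}.\tag{5}$$

## C Proof of Theorem 1

Write $x\lesssim x'$ for $x\le n^{o(1)}x'$, uniformly over nodes, and put $\tau=n^{-\alpha/2}$. Since $d\to\infty$ and $d=n^{o(1)}$, both $C^k$ and every fixed power of $d$ are $n^{o(1)}$. Moreover $d^k=n^{\alpha+o(1)}$, $\beta^k\lesssim\tau$ and $\mu\le\tau$.

Given $(A,y)$, the input to the attention layer is
$$Z=P^kX\sim N(\mu\psi,\Sigma),\qquad \psi=P^ky,\qquad \Sigma=P^k(P^k)^\top .$$
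Here $\|\psi\|_\infty\le1$, and the entries of $\Sigma$ are nonnegative. Put $\tau_j^2=\Sigma_{jj}$, and let $\Sigma_{[i]}$ be the principal submatrix indexed by $B_1(i)$.

### C.1 The local covariance

Call a node $i$ *regular* if every node of $B_{k+2}(i)$ has degree in $[c_0d,C_0d]$ and this ball induces a graph with at most one cycle.

If the ball has two edges outside a breadth-first tree, then $G$ contains a tree on $v\le4k+9$ nodes together with two extra edges. The expected number of such subgraphs is at most
$$\sum_{v\le4k+9}4^vv^4n^vp^{v+1}\lesssim n^{4\alpha-1}.$$
Since $\alpha\le1/5$, all nodes are regular w.h.p. We add this property to $\Delta$.

**Lemma 4.** *If $i$ is regular, then $\Sigma_{[i]}$ has smallest eigenvalue at least $(c/d)^k$, and every $j\in B_1(i)$ satisfies*
$$\tau_j^2\le(C/d)^k,\qquad \frac1{d_j^2}\sum_{l,l'\in\mathcal N_j}\Sigma_{ll'}\le\frac{C\tau_j^2}d,\qquad \frac1{d_j}\sum_{l\in\mathcal N_j}\tau_l^2\le C\tau_j^2 .\tag{6}$$

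*Proof.* A connected graph with at most one cycle can be oriented with all out-degrees at most one. The adjacency matrix of the ball is then $E+E^\top$, where $E^\top E$ is diagonal with entries at most $C_0d$. Its norm is therefore at most $2\sqrt{C_0d}$.

It follows that $\|xP\|_2\le Cd^{-1/2}\|x\|_2$ for every row vector $x$ supported on $B_{k+1}(i)$. Iterating from the indicator of $j$ gives the first bound in (6). One more step gives the second, whose left side is the squared norm of row $j$ of $P^{k+1}$. Keeping only the terms $l=l'$ in the second bound gives the third.

For the eigenvalue bound, fix a breadth-first tree rooted at $i$ and mark the two endpoints of the extra edge, if there is one. For each $j\in B_1(i)$ we find a set $V_j$ of nodes that a walk of length $k$ can reach from $j$, but from no other node of $B_1(i)$.

- For $j\in\mathcal N_i$, take the depth-$(k+1)$ descendants of $j$ whose tree path has no marked node at depth two or more. A walk of length $k$ from $B_1(i)$ to such a node starts at depth one and increases its depth at every step. It is therefore the tree path from $j$.
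- For $j=i$, take the depth-$k$ nodes in branches with no marked node. A walk of length $k$ from $\mathcal N_i$ to such a node is too short to visit $i$. It would have to stay within the branch, which is impossible by parity.

The sets $V_j$ are disjoint and each has at least $(c_0d-4)^k$ elements. Also $(P^k)_{jv}\ge(C_0d)^{-k}$ for $v\in V_j$. So every row vector $x$ supported on $B_1(i)$ satisfies
$$\|xP^k\|_2^2\ge\sum_jx_j^2|V_j|(C_0d)^{-2k}\ge(c/d)^k\|x\|_2^2 .\qquad\square$$

### C.2 The linear response of the attention layer

Let $\theta=\tanh t\in[-0.9,0]$. Fix a regular node $i$ and put $s_j=\operatorname{sgn}z_j$. Let $\bar z$, $\bar a$ and $\bar s$ be the means over $j\in\mathcal N_i$ of $z_j$, $|z_j|$ and $s_j$. When no coordinate vanishes, (1) becomes
$$F_t(z)_i=\frac{\bar z+\theta s_i\bar a}{1+\theta s_i\bar s}.\tag{7}$$

In this subsection the graph is fixed and $z\sim N(0,\Sigma)$. Define row $i$ of a matrix $J=J(\theta)$ by letting $(Jz)_i$ be the $L^2$ projection of $F_t(z)_i$ onto the span of $\{z_j:j\in B_1(i)\}$. This row is supported on $B_1(i)$. It depends on the graph induced on $B_{k+2}(i)$ and not on the labels.

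**Lemma 5.** *If $i$ is regular, then $|J_{ii}|\le C$ and $\sum_j|J_{ij}|\le C\sqrt d$. If all nodes are regular, then $\|J\|\le C$ and, uniformly in $\theta$,*
$$|\langle\mathbf 1,J\mathbf 1\rangle-1|\le C|\theta|,\qquad \sum_iw_iJ_{ii}\le\frac{2\theta}\pi+o(1),\qquad \langle\mathbf 1,J\mathbf 1\rangle\le1+\frac2\pi(\theta-\theta^2)+o(1).\tag{8}$$

*Proof.* **A formula for $J$.** The function (7) is linear on each orthant. Its partial derivatives there are the attention coefficients $c_{ij}\le C/d$, which sum to one, with $c_{ii}=0$. Write $\mathbb E_j$ for expectation given $z_j=0$. Gaussian integration by parts on the half-lines $z_j>0$ and $z_j<0$ gives
$$J_{ij}=\mathbb Ec_{ij}+\frac{\mathbb E_jT_j}{\sqrt{2\pi}\,\tau_j},\qquad j\in B_1(i),\tag{9}$$
where $T_j$ is the jump of (7) as $z_j$ crosses zero upwards. With the convention $\operatorname{sgn}0=0$, the jumps are
$$T_i=\frac{2\theta(\bar a-\bar z\bar s)}{1-\theta^2\bar s^2},\qquad T_j=-\frac2{d_i}\cdot\frac{\theta s_i\bar z+\theta^2\bar a}{(1+\theta s_i\bar s)^2-\theta^2/d_i^2}\quad(j\in\mathcal N_i).$$
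The denominators involving $\theta$ are at least $0.01$.

Conditioning on $z_j=0$ keeps the vector centered and does not increase variances. So (6) gives
$$\mathbb E_j\bar a^2\le C\tau_i^2,\qquad \mathbb E_j\bar z^2\le C\tau_i^2/d .\tag{10}$$
Consequently
$$|J_{ii}|\le C|\theta|,\qquad |J_{ij}-\mathbb Ec_{ij}|\le\frac{C|\theta|\tau_i}{d\,\tau_j}\quad(j\in\mathcal N_i).\tag{11}$$
The last bound in (6) implies $\tau_i\le C\sqrt d\,\tau_j$ for $j\in\mathcal N_i$. This proves the claims about row $i$.

**Norm bounds.** Now let all nodes be regular. Let $\operatorname{Av}$ denote the average obtained by drawing $i$ with probability $w_i$, and then drawing $j,l,l'$ independently and uniformly from $\mathcal N_i$. The pair $(i,j)$ is a uniform directed edge, so its law is symmetric. By (6),
$$\operatorname{Av}\big[\tau_i^2/\tau_j^2\,\big|\,j\big]\le C.\tag{12}$$
Then (11), (12) and Cauchy–Schwarz give
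$$|\langle u,Jv\rangle|\le C\|u\|\|v\|+C\operatorname{Av}\big[|u_i|(1+\tau_i/\tau_j)|v_j|\big]\le C\|u\|\|v\|.$$
They also give the first bound in (8).

**The diagonal.** Given $z_j=0$, the standard deviation of $z_l$ is $(\tau_l^2-\Sigma_{lj}^2/\tau_j^2)^{1/2}\ge\tau_l-\Sigma_{lj}/\tau_j$. Also $\operatorname{Cov}(\bar z,z_j)\le C\tau_i\tau_j/\sqrt d$ by (6). Writing $\bar\tau_i$ for the mean of $\tau_l$ over $l\in\mathcal N_i$, we get
$$\mathbb E_j\bar a\ge\sqrt{2/\pi}\;\bar\tau_i-C\tau_i/\sqrt d\qquad(j\in B_1(i)).\tag{13}$$
Since $\theta\le0$ and $|\bar z|\le\bar a$, we have $T_i\le2\theta(\bar a-|\bar z|)$. By (9), (10) and (13),
$$J_{ii}\le\frac{2\theta}\pi\cdot\frac{\bar\tau_i}{\tau_i}+\frac C{\sqrt d}.$$
Symmetry gives $\operatorname{Av}[\bar\tau_i/\tau_i]=\frac12\operatorname{Av}[\tau_j/\tau_i+\tau_i/\tau_j]\ge1$. This proves the second bound in (8).

**The off-diagonal entries.** We first show that $\bar s$ is small on average. Let $r_{ll'}=\Sigma_{ll'}/(\tau_l\tau_{l'})\in[0,1]$. By (6) and (12),
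$$\operatorname{Av}r_{ll'}\le\operatorname{Av}\sqrt{r_{ll'}}\le\Big(\operatorname{Av}\frac{\Sigma_{ll'}}{\tau_i^2}\Big)^{1/2}\Big(\operatorname{Av}\frac{\tau_i^2}{\tau_l\tau_{l'}}\Big)^{1/2}\le\frac C{\sqrt d}.$$

Next, $\mathbb E_j[s_ls_{l'}]\le2(r_{ll'}+r_{lj}+r_{l'j})$. This is trivial if $r_{lj}$ or $r_{l'j}$ is at least $1/2$. Otherwise the conditional correlation $r'$ of $z_l$ and $z_{l'}$ is at most $\frac43r_{ll'}$, and $\mathbb E_j[s_ls_{l'}]=\frac2\pi\arcsin r'\le\max(r',0)$. Averaging gives $\operatorname{Av}\mathbb E_j\bar s^2\le C/\sqrt d$.

For $j\in\mathcal N_i$ we have
$$d_iT_j=-2\theta^2\bar a+O\big(|\bar z|+\bar a|\bar s|+\bar a/d\big).$$
Insert this into (9), and bound the error by (10), (12) and Cauchy–Schwarz. Then (13) gives
$$\sum_iw_i\sum_{j\in\mathcal N_i}J_{ij}=1-\theta^2\sqrt{\frac2\pi}\operatorname{Av}\frac{\mathbb E_j\bar a}{\tau_j}+O(d^{-1/4})\le1-\frac{2\theta^2}\pi\operatorname{Av}\frac{\bar\tau_i}{\tau_j}+o(1).$$
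The last average is at least one by Jensen's inequality. Adding the diagonal bound proves the third bound in (8). $\square$

### C.3 A deterministic choice of intensity

**Lemma 6.** *There are $\theta_*\in[-0.9,-c]$ and $\kappa\in[c,C]$, depending only on $n,p,q,\alpha$, such that $J=J(\theta_*)$ satisfies w.h.p.*
$$|\langle\mathbf 1,J\mathbf 1\rangle|+\lambda_2^k|\langle\mathbf 1,J\varphi\rangle|+\lambda_2^k|\langle\varphi,J\mathbf 1\rangle|\lesssim\tau,\qquad \langle\varphi,J\varphi\rangle=-\kappa+o(1).$$

*Proof.* For $u,v\in\{\mathbf 1,y,\psi\}$ define
$$S_{u,v}(\theta)=\frac1{nd}\sum_{i\text{ regular}}d_iu_i(Jv)_i,\qquad S_{\rm diag}(\theta)=\frac1{nd}\sum_{i\text{ regular}}d_iJ_{ii}.$$
On $\Delta$, these equal $\langle u,Jv\rangle$ and $\sum_iw_iJ_{ii}$ multiplied by $\sum_id_i/(nd)=1+o(1)$.

**Concentration.** Let $S$ be one of these statistics, at a deterministic $\theta$. By Lemma 5, each node contributes at most $C\sqrt d/n$ in absolute value.

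Changing one edge, or one label with the graph fixed, affects the contribution of $i$ only if $i$ is regular and within distance $k+2$ of the change, either before or after it. A connecting path then has all degrees at most $C_0d$. So there are $O((C_0d)^{k+2})$ such nodes, and $S$ changes by $\lesssim n^{\alpha-1}$, whatever the graph.

Generate the edges by comparing independent uniform variables with $p$ or $q$. Resampling one such variable changes its edge with probability at most $2p$. Resampling one label changes at most $\mathrm{Bin}(n,p)$ edges. The Efron–Stein inequality gives
$$\operatorname{Var}S\lesssim(n^2p+nd^2)\,n^{2\alpha-2}\lesssim n^{2\alpha-1}.$$
As $\alpha\le1/5$, it follows that $|S-\mathbb ES|\le\tau$ w.h.p.

**The root.** Put $\Gamma(\theta)=\mathbb ES_{\mathbf 1,\mathbf 1}(\theta)$, which is continuous in $\theta$. Concentration and (8) give
$$\Gamma(0)=1+o(1),\qquad \Gamma(-0.9)\le1-3.42/\pi+o(1)<0 .$$
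Let $\theta_*$ be the largest root of $\Gamma$ in $[-0.9,0]$. At this value, $|\langle\mathbf 1,J\mathbf 1\rangle|\le2\tau$ w.h.p. The first bound in (8) then forces $\theta_*\le-c$.

**The mixed terms.** The pairs $(A,y)$ and $(A,-y)$ have the same law, so $\mathbb ES_{\mathbf 1,\psi}=\mathbb ES_{\psi,\mathbf 1}=0$. Hence $\langle\mathbf 1,J\psi\rangle$ and $\langle\psi,J\mathbf 1\rangle$ are $O(\tau)$ w.h.p. Now use
$$\psi=\langle\mathbf 1,y\rangle\mathbf 1+\lambda_2^k\langle\varphi,y\rangle\varphi+P^kQy,$$
together with $\langle\varphi,y\rangle=1-o(1)$, $\|P^kQy\|\lesssim\tau$ and $\|J\|\le C$. This gives the bounds on both mixed terms.

**The class term.** Since $\|J\|\le C$ and $\|\varphi-y\|=o(1)$, w.h.p. $\langle\varphi,J\varphi\rangle=\mathbb ES_{y,y}+o(1)$. By exchangeability, we can compute this expectation at node $1$.

Counting rooted trees with one extra edge, as in Section C.1, shows that $B_{k+3}(1)$ contains a cycle with probability $\lesssim n^{2\alpha-1}$. Now fix a tree $\mathcal T$ that makes node $1$ regular, with vertex set $V$. Then $|V|\lesssim n^\alpha$. Let $V^\circ$ be its nodes of depth at most $k+2$.

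Given the labels on $V$, the probability that $B_{k+3}(1)$ induces $\mathcal T$ is
$$\prod_{uv\in\mathcal T}\frac dn(1+\lambda y_uy_v)\cdot\Big(1-O\Big(\frac{|V|^2d}n\Big)\Big)\cdot\Big(1-\frac{|V^\circ|d}n+O\Big(\frac{|V|^2d^2}{n^2}\Big)\Big)^{n-|V|}.$$
The three factors account for the tree edges, the other pairs in $V$, and the absence of edges from $V^\circ$ to the outside. The last two depend on the labels only through a factor $1+O(|V|^2d^2/n)$. Under the law proportional to the first factor, each edge product $y_uy_v$ has mean $\lambda$. Therefore
$$\big|\mathbb E[y_1y_j\mid\mathcal T]-\lambda\big|\lesssim n^{2\alpha-1}\qquad(j\in\mathcal N_1).$$
Row $1$ of $J$ is determined by $\mathcal T$ and has absolute sum at most $C\sqrt d$. Hence
$$\mathbb ES_{y,y}=\lambda\Gamma(\theta_*)+(1-\lambda)\mathbb ES_{\rm diag}+o(1).$$
The first term is zero. Put $\kappa=-(1-\lambda)\mathbb ES_{\rm diag}(\theta_*)$. Lemma 5, concentration and $\theta_*\le-c$ give $c\le\kappa\le C$. $\square$

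We set $t_*=\operatorname{artanh}\theta_*$, which lies in $[-3/2,0)$.

### C.4 The nonlinear remainder

**Lemma 7.** *Condition on $(A,y)\in\Delta$, and put $R=F_{t_*}(Z)-JZ$. Then $|\mathbb ER_i|\lesssim\tau\mu$ for all $i$, and $\mathbb E\langle u,R\rangle^2\lesssim\tau^2\nu^2$ for $u\in\{\mathbf 1,\varphi\}$.*

*Proof.* Write $Z|_{B_1(i)}=\Sigma_{[i]}^{1/2}(\xi_i+h_i)$, where $\xi_i$ is standard Gaussian and $h_i$ is deterministic. By Lemma 4, $\eta=\max_i\|h_i\|_2\lesssim\mu/\tau$. Thus $\eta=o(1)$ and
$$\eta^2\lesssim\mu\,n^{-1/2+3\alpha/2}\le\mu.\tag{14}$$

Write $R_i=f(\xi_i+h_i)$, and drop the index $i$ for a moment. The function $f$ is odd, because $F_t$ is odd. By the definition of $J$, the variable $f(\xi)$ is orthogonal to every linear function of $\xi$. By Lemmas 4 and 5, both $f(\xi)$ and $f(\xi+h)$ have $L^4$ norm $\lesssim\tau$.

Let $\Lambda=\exp(h\cdot\xi-\|h\|_2^2/2)$. Then $\|\Lambda-1\|_{L^2}\le2\eta$ and $\|\Lambda-1-h\cdot\xi\|_{L^2}\le\eta^2$. For every Euclidean unit vector $v$, a change of measure gives
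$$|\mathbb Ef(\xi+h)|=\big|\mathbb E[f(\xi)(\Lambda-1-h\cdot\xi)]\big|\lesssim\tau\eta^2,$$
$$\big|\mathbb E[f(\xi+h)\,v\cdot\xi]\big|=\big|\mathbb E[f(\xi)(v\cdot\xi)(\Lambda-1)]-(v\cdot h)\,\mathbb E[f(\xi)\Lambda]\big|\lesssim\tau\eta .$$
The first line and (14) prove the claim about $\mathbb ER_i$.

These two lines bound the Hermite components of $R_i$ of degrees zero and one. With $\varrho_{ij}=\|\mathbb E\,\xi_i\xi_j^\top\|_2\le1$, inequality (5) yields
$$|\mathbb ER_iR_j|\lesssim\tau^2(\eta^4+\varrho_{ij}\eta^2+\varrho_{ij}^2)\lesssim\tau^2(\mu^2+\varrho_{ij}^2).$$

By Lemma 4, $\varrho_{ij}^2$ is $\lesssim\tau^{-4}$ times the squared Frobenius norm of the $B_1(i)\times B_1(j)$ block of $\Sigma$. Each entry of $\Sigma$ lies in $O(d^2)$ such blocks. Also, $P^k$ is conjugate to a symmetric matrix through $D^{1/2}$, which has bounded condition number. So $\|\Sigma\|_F^2\le C(2+n\beta^{4k})$, and
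$$\sum_{i,j}\varrho_{ij}^2\lesssim\tau^{-4}\|\Sigma\|_F^2\lesssim n^{2\alpha}+n\lesssim n .$$
Since $|w_iu_i|\le C/n$, we conclude that $\mathbb E\langle u,R\rangle^2\lesssim\tau^2(\mu^2+1/n)$. $\square$

### C.5 Completing the proof

For $u\in\{\mathbf 1,\varphi\}$,
$$\langle u,U\rangle=\langle\mathbf 1,X\rangle\langle u,J\mathbf 1\rangle+\lambda_2^k\langle\varphi,X\rangle\langle u,J\varphi\rangle+\langle u,JP^kQX\rangle+\langle u,R\rangle .$$
Given $(A,y)\in\Delta$, the third term is Gaussian with mean $O(\mu\beta^k)$ and standard deviation $O(\beta^k/\sqrt n)$. Together with Lemma 7, this shows that the last two terms are $\lesssim\tau\nu$ in absolute value w.h.p. By (3) and (4), also $|\langle\mathbf 1,X\rangle|+|\langle\varphi,X\rangle|\lesssim\nu$ w.h.p.

Lemma 6 now gives
$$|\langle\mathbf 1,U\rangle|\lesssim\tau\nu,\qquad \big|\lambda_2^{-k}\langle\varphi,U\rangle-\langle\varphi,J\varphi\rangle\langle\varphi,X\rangle\big|\lesssim\lambda_2^{-2k}\tau\nu .$$
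Finally, $\langle\varphi,J\varphi\rangle=-\kappa+o(1)$, and $\lambda_2\ge d^{-1/20}/2$ implies $\lambda_2^{-2k}\tau\lesssim n^{-2\alpha/5}$. This proves Theorem 1. $\square$

## D Proof of Theorem 2 and Corollary 1

We first analyze the last two layers of (2).

**Lemma 8.** *Let $t'=\frac12\log\frac q{3p}$. On $\Delta$, if $x=-M(\varphi+\zeta)$ with $M>0$ and $\|\zeta\|_\infty=o(\lambda)$, then $\operatorname{sgn}(PF_{t'}(x))=y$.*

*Proof.* By Lemma 2, $\operatorname{sgn}x=-y$. So a neighbor in the same class has weight $r=q/(3p)\ge c$ relative to a neighbor in the other class. Node $j$ has $d_j^+=np/2+O(d\delta_j)$ neighbors of the first kind and $d_j^-=nq/2+O(d\delta_j)$ of the second. By Lemma 2, uniformly in $j$,
$$\frac{F_{t'}(x)_j}M=y_j\,\frac{d_j^--rd_j^+}{d_j^-+rd_j^+}+o(\lambda)=\frac{y_j}2+O(\delta_j)+o(\lambda).$$
Summing over $j\in\mathcal N_i$ and using Lemma 2 again gives $\frac12(Ay)_i+o(\lambda d)$. This has sign $y_i$ by Lemma 1(a). $\square$

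**Proof of Theorem 2.** Take $k$ and $\ell$ as in Theorem 1 and (2). Since $\lambda\ge d^{-\alpha/4}$ and $1+3\alpha\le8/5$,
$$(\lambda-\beta)^{k+\ell}\ge n^{-2\alpha/5-o(1)},\qquad \beta^\ell\lesssim n^{-1/2-\alpha}.\tag{15}$$
If $\mu>n^{-1/2+\alpha/2}$, Lemma 3 applies with $L=k+\ell$, and the success probability tends to one. Assume from now on that $\mu\le n^{-1/2+\alpha/2}$, and use the network (2).

**The remaining noise.** Put $H=P^\ell Q$, so that $\|H\|_2\lesssim n^{-1/2-\alpha}$ on $\Delta$. We claim that w.h.p.
$$\|HU\|_\infty\lesssim\tau\nu.\tag{16}$$
Condition on $(A,y)\in\Delta$. We have $\mathbb EU=\mu J\psi+\mathbb ER$, so Lemmas 5 and 7 give $\|\mathbb EU\|_2\lesssim\sqrt n\,\mu$. Hence $\|H\,\mathbb EU\|_\infty\lesssim n^{-\alpha}\mu\le\tau\nu$.

The variable $U_j$ depends only on the noise in $B_{k+1}(j)$. Since $|U_j|\le\sum_{l\in\mathcal N_j}|Z_l|$, its sub-Gaussian norm is $\lesssim\tau$. Color the nodes greedily with $\chi\lesssim n^{2\alpha}$ colors, so that nodes of the same color are more than $2k+2$ apart. Within each color the $U_j$ are independent.

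Add the sub-Gaussian norms over the colors and apply Cauchy–Schwarz. This shows that $\sum_jH_{ij}(U_j-\mathbb EU_j)$ has sub-Gaussian norm
$$\lesssim\tau\sqrt\chi\,\|H\|_2\lesssim\tau n^{-1/2}.$$
A union bound over $i$ proves (16).

**The signal.** By (3), the event $\langle\varphi,X\rangle\ge\nu/\log n$ has probability $\Phi(\sqrt n\mu)-o(1)$. Intersect it with $\Delta$, with (16) and with the conclusions of Theorem 1. On this intersection,
$$\langle\varphi,U\rangle\le-c\lambda_2^k\nu/\log n .$$
Therefore
$$P^\ell U=\langle\mathbf 1,U\rangle\mathbf 1+\lambda_2^\ell\langle\varphi,U\rangle\varphi+HU=-M(\varphi+\zeta),$$
where $M=-\lambda_2^\ell\langle\varphi,U\rangle>0$. By (15),
$$\|\zeta\|_\infty\lesssim\tau\lambda_2^{-k-\ell}\lesssim n^{-\alpha/10}.$$
This is $o(\lambda)$, because $\lambda=n^{-o(1)}$. Lemma 8 gives $X^{\rm out}=y$. The depth is $k+\ell+3$, and $t'$ is bounded because $p=O(q)$. $\square$

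**Proof of Corollary 1.** Necessity is Theorem 3(a). For sufficiency, let $\sqrt n\mu\to\infty$ and consider the supremum of the success probability over all GATs.

Every subsequence has a further subsequence on which either $d=n^{o(1)}$, or $d\ge n^c$ for some $c>0$. In the first case, apply Theorem 2 with $\alpha=1/5$. In the second, $\lambda$ is bounded below and $\beta\le n^{-c/3}$, so Lemma 3 applies with a large constant $L$. The supremum therefore tends to one. $\square$

## E Proof of Theorem 3

Let $\hat y_1$ be a function of $A$ and of the features in a set $V$ determined by $A$. Given $A$ and all the products $y_1y_j$, the label $y_1$ is still uniform. A sufficient statistic for it is
$$\sum_{j\in V}(y_1y_j)X_j\sim N(y_1\mu|V|,|V|).$$
Hence
$$\mathbb P(\hat y_1=y_1)\le\mathbb E\,\Phi\big(\mu\sqrt{|V|}\big).\tag{17}$$
Taking all nodes for $V$ proves (a). For (c), take $V=B_L(1)$, whose size is w.h.p. at most $2(C_0d)^L\le n^{1-\varepsilon+o(1)}$.

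For (b) we follow Abbe et al. (2016). Condition on labels with $|\sum_iy_i|\le\sqrt{n\log n}$, and fix a set $W$ of $\lfloor n/\log^2n\rfloor$ nodes. Put $x=\sqrt{ab}/2$, and let $\eta>0$ be a small constant.

For $i\in W$, consider the event that, outside $W$, node $i$ has exactly $\lfloor x\log n\rfloor$ neighbors in its own class and $\lceil(x+\eta)\log n\rceil$ in the other. These events are independent. By Stirling's formula each has probability
$$n^{-(\sqrt a-\sqrt b)^2/2-O(\eta)-o(1)}\ge n^{-1+c}.$$
So w.h.p. one of them occurs. The first such node $i$ has no neighbor in $W$ with probability at least $1-|W|p=1-o(1)$. In that case $y_i(Ay)_i\le-\eta\log n$.

Flipping $y_i$ changes the log-likelihood by
$$-y_i(Ay)_i\log\frac{p(1-q)}{q(1-p)}-2\mu y_iX_i+o(1).$$
The node was chosen independently of $g$, so $\mu X_i=o_{\mathbb P}(\log n)$, and the change is positive w.h.p. Thus maximum likelihood fails w.h.p. Under the uniform prior, no estimator has a larger success probability. $\square$

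## F Proof of Theorem 4

We have $c/\log d\le\gamma\le1/20$. Therefore $\lambda\pm\beta=d^{-\gamma(1+o(1))}$. Since $d$ is polylogarithmic, also $\log d=o(\gamma\log n)$.

**Part (a).** Take $L=\big\lceil\frac{(1+\varepsilon/2)\log n}{(1-2\gamma)\log d}\big\rceil$. Then
$$(\lambda-\beta)^L=n^{-(1+\varepsilon/2+o(1))\gamma/(1-2\gamma)},\qquad \Big(\frac\beta{\lambda-\beta}\Big)^L\le n^{-1/2-\varepsilon/4+o(1)} .$$
Both conditions of Lemma 3 hold.

**Part (b).** Consider $L$ convolutions followed by one layer of intensity $t\ge0$. Put
$$L_0=\frac{(1-\varepsilon/2)\log n}{(1+2\gamma)\log d}.$$
If $L\le L_0$, then $\mu^2(C_0d)^{L+1}\to0$, and (17) gives the claim.

Suppose that $L>L_0$, and condition on $(A,y)\in\Delta$. Choose a node $i$ that minimizes $\sum_{j\in B_1(i)}(P^Ly)_j^2$. By averaging over $i$, this sum is at most $Cd\|P^Ly\|^2$. Hence
$$h:=\mu\max_{j\in B_1(i)}|(P^Ly)_j|\le C\mu\sqrt d\,\big(|\langle\mathbf 1,y\rangle|+(\lambda+\beta)^{L_0}\big).$$
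It follows that
$$\sqrt n\,h\le O_{\mathbb P}(\mu\sqrt d)+C\sqrt d\;n^{-(\varepsilon/2-o(1))\gamma/(1+2\gamma)}=o_{\mathbb P}(1).$$

Identity (7) holds for every real $t$. It shows that the output at $i$ is $f(P^LX)$, where
$$f(z)=\operatorname{sgn}\sum_{j\in\mathcal N_i}\big(z_j+\theta\operatorname{sgn}(z_i)|z_j|\big),\qquad \theta=\tanh t\in[0,1).$$
The function $f$ is odd and nondecreasing in every coordinate. Suppose that $y_i=1$; the other case is symmetric. On $B_1(i)$ we have $P^LX\le P^L(g+h\mathbf 1)$. The laws of $g+h\mathbf 1$ and $g$ are within total variation distance $\sqrt n\,h$. Therefore
$$\mathbb P\big(f(P^LX)=1\mid A,y\big)\le\mathbb P\big(f(P^Lg)=1\mid A,y\big)+\sqrt n\,h\le\tfrac12+o_{\mathbb P}(1).$$
Averaging over $(A,y)$ completes the proof. $\square$

## G Additional Proofs of Lemmas

**Proof of Lemma 1.** The sum $\sum_id_iy_i$ is twice the difference between the numbers of edges inside the two classes. Given $y$, it has mean $p(n-1)\sum_iy_i$ and variance $O(nd)$. Since $\sum_id_i=(1+o(1))nd$ w.h.p., this gives $\langle\mathbf 1,y\rangle=O_{\mathbb P}(n^{-1/2})$.

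For the rest, condition on labels with $|\sum_iy_i|\le\sqrt{n\log n}$, which holds w.h.p.

*(a)* Each degree has mean $(1+o(1))d$, and $d\ge(1+\varepsilon_0/2)\log n$. Chernoff's bound gives
$$\mathbb P(d_i\le c_0d)\le\exp\big(-(1-o(1))d+c_0d\log(e/c_0)\big)=o(1/n)$$
for small $c_0$. It also gives $\mathbb P(d_i>C_0d)=o(1/n)$ for large $C_0$.

The variable $y_i(Ay)_i$ has mean $(1+o(1))\lambda d$ and variance $O(d)$. Its upper bound follows from Bernstein's inequality and $\lambda^2d\ge\log n$. For the lower bound, put $x=\frac12\log(p/q)=O(\lambda)$. Then
$$\mathbb Ee^{-xy_i(Ay)_i}\le\exp\big(-I+O(\lambda d\sqrt{\log n/n})\big)=e^{-(1-o(1))I}.$$
Since $x\lambda d=O(I)$, Markov's inequality gives $\mathbb P(y_i(Ay)_i\le c\lambda d)=o(1/n)$ for small $c$. A union bound proves (a).

*(b)* Theorem 5.2 of Lei and Rinaldo (2015) states the following. If a graph has independent edges with probabilities at most $d'/n$, where $d'\ge c\log n$, then $\|A-\mathbb EA\|_2\le C\sqrt{d'}$ with probability at least $1-1/n$. Thus w.h.p.
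$$\Big\|A-\frac dn\big(\mathbf 1\mathbf 1^\top+\lambda yy^\top\big)\Big\|_2\le C\sqrt d .\tag{18}$$
Put $\beta_0=d^{-1/2}+\sqrt{\log n/n}$. Applying (18) to $\mathbf 1$ and to $y$ gives $\|\delta\|_2\le C\beta_0\sqrt n$.

*(c)* Put $u_i=(d/(nd_i))^{1/2}$ and $u_i'=y_iu_i$. By (18) and (a), the matrix $D^{-1/2}AD^{-1/2}$ is within $C\beta_0$ of $uu^\top+\lambda u'u'^\top$. By the bound on $\delta$, the vector $u$ is within $C\beta_0$ of $(\sqrt{w_i})_i$, and $|\langle\mathbf 1,y\rangle|\le C\beta_0$. So, in the norm $\|\cdot\|$, the operator $P$ is within $C\beta_0$ of
$$v\mapsto\langle\mathbf 1,v\rangle\mathbf 1+\lambda\langle y,v\rangle y .$$
We have $\min(\lambda,1-\lambda)\ge c\lambda$ and $\beta_0=o(\lambda)$. Weyl's inequality and the Davis–Kahan theorem now give (c) when $C_1$ is large.

Deleting a node preserves (18) for the principal submatrix and changes each degree by at most one. The same deterministic argument therefore covers every $G-i$. $\square$

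**Proof of Lemma 2.** We start with a tail bound. Let $v$ be determined by $y$ and $G-i$, with $\|v\|_2\le C(\beta/\lambda)\sqrt n$. Put $K=1+\|v\|_\infty$ and $x=\frac14\log d$. Since $e^{xs}-1\le e^xs$ for $s\in[0,1]$,
$$\mathbb E\Big[\exp\Big(\frac xK\sum_jA_{ij}|v_j|\Big)\,\Big|\,y,G-i\Big]\le\exp(pe^x\|v\|_1)\le\exp(Cd^{5/4}\beta/\lambda).$$
So, with probability at least $1-n^{-2}$,
$$\sum_{j\in\mathcal N_i}|v_j|\le\frac{4K\,(2\log n+Cd^{5/4}\beta/\lambda)}{\log d}=o(\lambda d)K.\tag{19}$$
The last step uses $\log n\le\lambda d$ and $d^{1/4}\beta/\lambda^2\to0$.

Let $P^{(i)}$, $\varphi^{(i)}$ and $\delta^{(i)}$ be computed in $G-i$. Apply (19) to $\varphi^{(i)}-y$ and to $\delta^{(i)}$, replacing a vector by zero if it is undefined or violates the norm condition. On the event of Lemma 1 no replacement occurs. W.h.p., (19) then holds for all $2n$ vectors.

We have $\|\delta^{(i)}\|_\infty\le C$ and $|\delta_j-\delta_j^{(i)}|\le2/d$. This proves the claim about $\delta$.

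For the eigenvector, let $\varphi_{-i}$ be the restriction of $\varphi$ to $G-i$. The equation $P\varphi=\lambda_2\varphi$ gives
$$\big(P^{(i)}\varphi_{-i}-\lambda_2\varphi_{-i}\big)_j=\frac{A_{ij}(\lambda_2\varphi_j-\varphi_i)}{d_j-1}.$$
This vector has Euclidean norm at most $C\|\varphi\|_\infty/\sqrt d$. Every eigenvalue of $P^{(i)}$ other than the second is at least $c\lambda$ away from $\lambda_2$. Orthogonal projection onto $\varphi^{(i)}$, in the weighted inner product of $G-i$, therefore gives
$$\varphi_{-i}=a_i\varphi^{(i)}+r^{(i)},\qquad \|r^{(i)}\|_2\le\frac{C\|\varphi\|_\infty}{\lambda\sqrt d}.$$
Both eigenvectors are within $O(\beta/\lambda)$ of $y$ in the weighted norm, so $a_i=1+O(\beta/\lambda)$. In particular $\|\varphi^{(i)}\|_\infty\le2\|\varphi\|_\infty$.

Using $\|\varphi\|_\infty\ge1$, (19) and Cauchy–Schwarz, we obtain
$$\sum_{j\in\mathcal N_i}|\varphi_j-y_j|\le\Big(o(\lambda d)+\frac{Cd\beta}\lambda+\frac C\lambda\Big)\|\varphi\|_\infty=o(\lambda d)\|\varphi\|_\infty .$$
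Hence $\lambda_2d_i\varphi_i=(Ay)_i+o(\lambda d)\|\varphi\|_\infty$, uniformly in $i$. By Lemma 1(a), this gives first $\|\varphi\|_\infty\le C$ and then $y_i\varphi_i\ge c$. Substituting $\|\varphi\|_\infty\le C$ into the last display completes the proof. $\square$

**Proof of Lemma 3.** Write
$$P^LX=\lambda_2^L\langle\varphi,X\rangle\varphi+\langle\mathbf 1,X\rangle\mathbf 1+\mu P^LQy+P^LQg .$$
The first hypothesis implies $\sqrt n\mu\to\infty$. By (3) and Lemma 2, w.h.p. coordinate $i$ of the first term has sign $y_i$ and size at least $c\mu\lambda_2^L$, for every $i$.

The second term is $o_{\mathbb P}(\mu\lambda_2^L)$ by (4) and the first hypothesis. The third has entries at most $C\mu\sqrt n\beta^L$ in absolute value. The fourth has Gaussian entries with standard deviation at most $C\beta^L$, so w.h.p. they are all $O(\beta^L\sqrt{\log n})$. By the second hypothesis and $\sqrt n\mu\to\infty$, both bounds are $o(\mu\lambda_2^L)$. Hence $\operatorname{sgn}(P^LX)=y$ w.h.p. $\square$
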